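# The exact range of the central limit theorem for modular Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular Markov chain Monte Carlo runs one constrained chain on each cell of a partition and weights the resulting averages by the stationary vector of an estimated transition matrix. Park (2026) proved a central limit theorem for this estimator under a geometric drift condition and a moment bound. We remove both hypotheses and determine exactly when the theorem holds. To every integrable function $h$ we attach an explicit quantity $\sigma_h^2\in[0,\infty]$. If it is finite, the normalized error is asymptotically normal with that variance. If it is infinite, the normalized error escapes to infinity in probability, however it is centered. The criterion can hold even when the transition counters, the estimated weights and the constrained averages all fail to converge at the square-root rate. We also treat all slower normalizations. Every nondegenerate limit is stable, and at every polynomial rate the estimator is equivalent to a sum of independent ergodic averages. Confidence intervals follow that are asymptotically exact whenever a nondegenerate normal limit exists at one of these rates.

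## 1 Introduction

Stratification allows a Markov chain Monte Carlo (MCMC) computation to be spread over many processors and over regions that a single chain would rarely visit. Its price is that the probabilities of the strata have to be estimated. The modular MCMC method of Park (2026) estimates them by counting attempted moves between strata and solving an eigenvector problem.

The main theoretical result on this method is Proposition 4 of Park (2026). It assumes that each constrained chain satisfies a geometric drift condition with some function $V_i$, and that $h^2\le V_i$ on the corresponding stratum. It concludes that the estimate of $\pi h$ is asymptotically normal with some finite variance. The drift condition is restrictive, since constraining a chain creates new rejections. It can fail even when the unconstrained chain is uniformly ergodic.

The estimate is a nonlinear function of many ergodic averages. The delta method requires each of them to converge at the square-root rate, which turns out to be too much to ask. A converse faces the opposite difficulty: when the averages converge slowly, nonlinear terms might cancel linear ones. We resolve both problems, and obtain the following results.

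1. We give a necessary and sufficient condition for the central limit theorem, with a formula for the variance. No convergence rate is assumed, and $h$ need only be integrable (Section 3).
2. We show that the estimator attains a polynomial rate if and only if one specified average on each stratum attains it. We also show that its limit laws are stable, and reduce every normal limit theorem for it to one for a linear statistic (Section 4).
3. We justify confidence intervals and a variance estimate in the same generality (Section 5).
4. We give examples in which the theorem holds although the delta method does not apply, and in which it fails although the global kernel is uniformly ergodic (Section 6).

## 2 Modular Markov chain Monte Carlo

Let $\mathcal X=A_1\sqcup\dots\sqcup A_L$ be a standard Borel space, and let the global kernel $M$ be reversible with respect to a probability measure $\mu$. Write $p_i=\mu(A_i)>0$ and $\pi_i=\mu(\cdot\mid A_i)$. We identify a vector $z\in\mathbb R^L$ with the function equal to $z_i$ on $A_i$.

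The target is $\pi(\mathrm dx)=r(x)\mu(\mathrm dx)$, where $r\in[0,\infty)^L$ is known up to a constant factor. In Park's notation, $\mu=\pi^{\mathbf w}$ and $r_i\propto1/w_i$. Allowing $r_i=0$ covers modular simulated tempering, which uses only one temperature level in its final estimate.

The constrained kernel on $A_i$ is
$$
M_i(\mathrm dy;x)=M(\mathrm dy;x)\mathbf 1[y\in A_i]+M(A_i^{\mathsf c};x)\,\delta_x(\mathrm dy).
$$
It is reversible with respect to $\pi_i$. The stochastic matrix $Q_{ij}=\int M(A_j;x)\pi_i(\mathrm dx)$ satisfies $p^\top Q=p^\top$.

A step of chain $i$ from the state $X$ produces a *record* $Z=(X,Y,W)$ and a next state $X'\sim M_i(\cdot;X)$. If $Y\in A_i$, then $X'=Y$ and $W=1$. If $Y\in A_j$ with $j\ne i$, then $X'=X$ and the counter from $i$ to $j$ increases by $W\in[0,1]$. We require
$$
\mathbb E\{W\mathbf 1[Y\in B]\mid X=x\}=M(B;x),\qquad B\subset A_i^{\mathsf c}.
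$$
Park's Algorithm 1 has $Y\sim M(\cdot;X)$ and $W=1$. In his Algorithm 2, a value $Y\notin A_i$ is a Metropolis–Hastings candidate and $W$ is its acceptance probability.

The chains are run independently from arbitrary points of their compartments. Chain $i$ makes $n_i=n_i(\tau)$ steps, where $\tau$ is an integer and $n_i/\tau\to\nu_i\in(0,\infty)$. Put
$$
\hat\pi_ih=\frac1{n_i}\sum_{t=1}^{n_i}h(X_i^t),\qquad
\hat Q_{ij}=\frac1{n_i}\sum_{t=0}^{n_i-1}W_i^t\,\mathbf 1[Y_i^t\in A_j]\quad(j\ne i),
$$
and choose the diagonal so that $\hat Q$ is stochastic. With $\hat p$ the stationary distribution of $\hat Q$, the modular estimate is
$$
\hat\pi h=\frac{\sum_i\hat p_ir_i\,\hat\pi_ih}{\sum_i\hat p_ir_i}.
$$
It may be defined arbitrarily when $\hat Q$ is reducible.

### 2.1 Comparison with earlier limit theorems

Apart from Park's result, the closest theorems concern the eigenvector method for umbrella sampling (EMUS). Thiede et al. (2016) and Dinner et al. (2020) derive a central limit theorem with an explicit variance. They assume a joint central limit theorem for each row of the estimated matrix and the associated averages. Papaspiliopoulos et al. (2026) apply this type of analysis to marginal likelihoods. Lee et al. (2026) prove finite-sample bounds for independent draws under log-Sobolev assumptions. These results give sufficient conditions. We know of no earlier necessary and sufficient condition for an eigenvector-weighted estimator.

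For a single chain, much more is known. Kipnis and Varadhan (1986) proved the central limit theorem for reversible chains with finite asymptotic variance. Chen (1999) and Bednorz et al. (2008) gave exact conditions in terms of regeneration. Brown, Rosenthal and Zhou (2026) proved that the Kipnis–Varadhan condition is necessary for square-integrable functions, and that failure of the theorem forces non-tightness. They also relate tightness to a martingale decomposition without assuming a second moment. Thus the equivalence of tightness and asymptotic normality is not new for $L=1$.

Our contribution is the treatment of the estimated weights. It rests on two arguments. Lemma S3 shows that divergence for one chain survives any vanishing perturbation of the summand. Lemma S4 extracts information about each chain from the accuracy of the combined estimate.

## 3 Central limit theorem without drift or moment conditions

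We retain the first two assumptions of Park (2026) and drop the third.

**Assumption 1.** The matrix $Q$ is irreducible.

**Assumption 2.** Every $M_i$ is $\pi_i$-irreducible, aperiodic and Harris recurrent.

These assumptions are in force throughout, and $h$ is any real-valued function with $\pi|h|<\infty$.

Let $f=r\,(h-\pi h)$. Since $\sum_ip_i\,\pi_if=0$, there is a unique $u\in\mathbb R^L$ with
$$
(I-Q)u=(\pi_if)_{i\in1:L},\qquad u_L=0. \tag{1}
$$
Write $\hat f=(\hat\pi_if)_{i\in1:L}$, and for $z\in\mathbb R^L$ set
$$
U_\tau(z)=\hat f+(\hat Q-I)z .
$$
Because $\hat p^\top(\hat Q-I)=0$, we have the exact identity
$$
\hat\pi h-\pi h=\frac{\Delta_\tau}{\hat p^\top r},\qquad
\Delta_\tau:=\hat p^\top\hat f=\hat p^\top U_\tau(z)\quad\text{for every }z\in\mathbb R^L. \tag{2}
$$
For $z=u$ this is a form of the perturbation identity of Schweitzer (1968). Our converse results use it with random $z$.

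Let $\mathbb E_i$ denote expectation for a record with $X\sim\pi_i$, and write $\nabla z=z(Y)-z(X)$. Define
$$
F_i=\frac{f(X)+f(X')}2+W\nabla u,\qquad \bar F_i(x)=\mathbb E_i(F_i\mid X=x).
$$
Equation (1) says that $\mathbb E_iF_i=0$. For $\varphi\in L^1(\pi_i)$ let
$$
\|\varphi\|_{-1,i}^2=\sup_{\phi\text{ bounded}}\{2\pi_i(\varphi\phi)-\mathcal E_i(\phi)\},\qquad
\mathcal E_i(\phi)=\pi_i\{\phi\,(I-M_i)\phi\}.
$$
Finally, define the possibly infinite quantities
$$
v_i=\mathbb E_iF_i^2+2\|\bar F_i\|_{-1,i}^2,\qquad
\sigma_h^2=\sum_{i=1}^L\frac{p_i^2v_i}{\nu_i}. \tag{3}
$$

The following is our main result. All proofs are given in the supplementary material at the end of the paper.

**Proposition 1.**

(a) *If $\sigma_h^2<\infty$, then $\sqrt\tau(\hat\pi h-\pi h)\Rightarrow\mathcal N(0,\sigma_h^2)$.*

(b) *If $\sigma_h^2=\infty$, then for every $R<\infty$,*
$$
\sup_{c\in\mathbb R}\ \mathbb P\{\sqrt\tau\,|\hat\pi h-c|\le R\}\longrightarrow0 .
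$$

In particular, tightness along a single subsequence, with any deterministic centering, implies the full central limit theorem. The value $\sigma_h^2=0$ is allowed in (a), and occurs for constant $h$. For square-integrable functions the criterion takes a more familiar form.

**Corollary 1.** *Suppose that $\pi h^2<\infty$, and let $g=f-(I-M)u$. Then*
$$
v_i=2\sum_{t=0}^\infty\pi_i(g\,M_i^tg)+\mathbb E_i(W\nabla u)^2-\pi_if^2, \tag{4}
$$
*where the series equals $\|g\|_{-1,i}^2\in[0,\infty]$. The central limit theorem holds if and only if these $L$ series are finite.*

Park's drift condition gives $\pi_iV_i<\infty$ and geometric ergodicity (Meyn and Tweedie 2009, Chapters 14–15). A geometrically ergodic reversible kernel has an $L^2$ spectral gap (Roberts and Rosenthal 1997; Roberts and Tweedie 2001). His hypotheses therefore make the series in (4) converge geometrically, and his central limit theorem follows.

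When all $v_i$ are positive and finite, (3) shows that the best allocation of a fixed total effort is $\nu_i\propto p_i\sqrt{v_i}$. For Algorithm 1, any gain in asymptotic variance over the unconstrained chain must come from the allocation.

**Corollary 2.** *For Algorithm 1 with $\nu=p$ and $\pi h^2<\infty$,*
$$
\sigma_h^2\ge2\|f\|_{-1}^2-\mu f^2,
$$
*where $\|\cdot\|_{-1}$ is defined from $(M,\mu)$ in place of $(M_i,\pi_i)$. The right side is the asymptotic variance of $f$ under the unconstrained chain.*

## 4 Limit theorems at other rates

When $\sigma_h^2=\infty$, a limit may still exist under a slower normalization. In this section and the next we take $n_i=\nu_i\tau+O(1)$, and $a_\tau$ denotes a positive sequence with $a_\tau=o(\tau)$. The last restriction loses nothing when $\sigma_h^2>0$. In that case, by Proposition 1, tightness of $a_\tau(\hat\pi h-\pi h)$ forces $a_\tau=O(\sqrt\tau)$.

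The coordinates $U_{\tau,i}(u)$ are independent, and each is a centered ergodic average along one chain. We compare the error with the linear statistic
$$
\ell_\tau=\sum_{i=1}^Lp_i\,U_{\tau,i}(u).
$$

**Proposition 2.** *Suppose that $\liminf_\tau a_{2\tau}/a_\tau>1$. The following are equivalent:*

(i) *$a_\tau(\hat\pi h-\pi h)$ is tight;*

(ii) *$a_\tau\ell_\tau$ is tight;*

(iii) *$a_\tau U_{\tau,i}(u)$ is tight for every $i$.*

*When they hold, $a_\tau(\hat\pi h-\pi h-\ell_\tau)\to0$ in probability.*

The growth condition holds for every regularly varying sequence of positive index. No rate is assumed for $\hat Q$ or $\hat p$. Section 6.3 shows that the growth condition cannot be omitted from Proposition 2. For normal limits, however, it holds automatically.

**Proposition 3.** *Let $\xi$ be a nonconstant random variable. No lower bound on the growth of $a_\tau$ is assumed.*

(a) *If $a_\tau(\hat\pi h-\pi h)\Rightarrow\xi$, then $\xi$ is strictly stable with some index $\alpha\in[1,2]$, and $a_{k\tau}/a_\tau\to k^{1-1/\alpha}$ for every integer $k\ge1$.*

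(b) *If $\xi$ is normal, or more generally stable with index $\alpha>1$, then*
$$
a_\tau(\hat\pi h-\pi h)\Rightarrow\xi\quad\text{if and only if}\quad a_\tau\ell_\tau\Rightarrow\xi .
$$

Every index in $[1,2]$ already occurs for $L=1$ with independent draws. For linear statistics of mixing sequences, stability of the limit is classical (Ibragimov and Linnik 1971, Chapter 18). We use the same blocking argument after proving that the modular estimate is asymptotically additive.

The proofs of Propositions 2 and 3 do not use reversibility. They also apply to EMUS with independent Harris ergodic chains, whose error has the form (2) with a denominator converging to a positive constant.

## 5 Estimation of standard error

The squared standard error of Park (2026, Section 5) adds a variance for the constrained averages to a variance for the compartment probabilities. These estimates come from the same chains. Section 6.2 shows that omitting their covariance can inflate the answer by an arbitrarily large factor.

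The difficulty is avoided by recomputing the entire estimate, including the eigenvector, on batches. Run chain $i$ for $kn_i(\tau)$ steps and cut it into $k$ consecutive batches of equal length. Let $H_l$ be the modular estimate obtained from the $l$-th batch of every chain, and let $H$ be the estimate from the whole run. The methods below are sectioning (Asmussen and Glynn 2007) and subsampling (Politis and Romano 1994). Our results justify them without any rate for the counters.

**Proposition 4.**

(a) *Suppose that $a_\tau(\hat\pi h-\pi h)\Rightarrow\mathcal N(0,1)$ for some, possibly unknown, sequence $a_\tau$. Fix $k\ge2$, and let $S$ be the sample standard deviation of $H_1,\dots,H_k$. Then $\sqrt k\,(H-\pi h)/S$ converges in law to Student's $t$ distribution with $k-1$ degrees of freedom.*

(b) *Let $k=k(\tau)\to\infty$ at any speed. Then, for every integrable $h$,*
$$
\frac{\sqrt\tau\ \mathrm{IQR}(H_1,\dots,H_k)}{2\Phi^{-1}(3/4)}\longrightarrow\sigma_h\in[0,\infty]
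$$
*in probability, where $\mathrm{IQR}$ is the sample interquartile range and $\Phi$ is the standard normal distribution function.*

## 6 Examples

Let $\pi=\mu$ be uniform on the union of $A_1=(0,1]$ and $A_2=[-1,0)$. We use Algorithm 1 with $n_1=n_2=\lceil\tau/2\rceil$. For $0\le\epsilon\le1/2$, put $s(x)=\epsilon+(1-2\epsilon)|x|$ and
$$
M(\mathrm dy;x)=
\begin{cases}
2s(x)s(y)\,\mathrm dy,& xy>0,\\
2\{1-s(x)\}\{1-s(y)\}\,\mathrm dy,& xy<0.
\end{cases}
$$
The density of $M^3$ is bounded below, so $M$ is uniformly ergodic. A constrained chain at $x$ is redrawn from the density $2s$ with probability $s(x)$, and otherwise records an exit. Assumptions 1 and 2 hold, with $Q_{12}=Q_{21}=1/2$.

A direct computation gives $\mathcal E_1(\phi)=\min_b\int_0^1s\,(\phi-b)^2$. Hence
$$
\|\varphi\|_{-1,1}^2=\int_0^1\frac{\varphi^2}{s}\qquad\text{whenever }\pi_1\varphi=0. \tag{5}
$$
Write $J_\epsilon=\int_0^11/s$. This is finite for $\epsilon>0$ and tends to $J_0=\infty$ as $\epsilon\downarrow0$.

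### 6.1 Failure for a bounded function

Take $h=\operatorname{sign}$. Then $u_1-u_2=2$ and $g=2s-1$ on $A_1$. Equations (4) and (5) give
$$
\sigma_h^2=2J_\epsilon-3 .
$$
For $\epsilon=0$, the square-root central limit theorem therefore fails even for the estimated probability of $A_1$.

A slower one holds. For $\epsilon=0$, the time $N$ between redraws has $\mathbb P(N>t)=2/\{(t+1)(t+2)\}$ and mean $2$. Centered sums of $m$ such times are asymptotically standard normal after division by $\sqrt{2m\log m}$. Now $n_1U_{\tau,1}(u)$ equals twice the number of redraws minus $n_1$. The usual inversion for renewal counts gives $\sqrt{n_1/\log n_1}\;U_{\tau,1}(u)\Rightarrow\mathcal N(0,1)$. By symmetry and Proposition 3,
$$
\sqrt{\tau/\log\tau}\;(\hat\pi h-\pi h)\Rightarrow\mathcal N(0,1).
$$
The interval of Proposition 4(a) remains asymptotically exact.

### 6.2 A central limit theorem beyond the delta method

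Take $h(x)=\operatorname{sign}(x)\{1-s(x)\}$. Then $u_1-u_2=1$ and $g=0$, so
$$
\sigma_h^2=\int_0^1s(1-s)\le\frac14 .
$$
For $\epsilon=0$ we obtain $\sqrt\tau(\hat\pi h-\pi h)\Rightarrow\mathcal N(0,1/6)$. Yet Section 6.1 shows that neither $\hat Q_{12}$ nor $\hat p_1$ converges at this rate. Nor does $\hat\pi_1h$, by (5) and Corollary 1 applied to the single kernel $M_1$.

For $\epsilon>0$, Park's hypotheses hold. The contribution of the weights alone, $\sum_i\hat p_i\,\pi_ih$, has asymptotic variance $(2J_\epsilon-3)/4$. Its ratio to the true variance $\sigma_h^2$ is unbounded as $\epsilon\downarrow0$.

### 6.3 Cancellation at logarithmic rates

Let $\epsilon=1/2$. Take $h$ odd and nonnegative on $A_1$, with $\pi_1(h>t)=1/(t\log^2t)$ for large $t$. Write $n=n_1$ and truncate $h$ at $n/\log n$ on $A_1$. With probability tending to one, this changes no term of $\hat\pi_1h$. It lowers the mean by $(1+o(1))/\log n$, and the stationary truncated average has variance $O(\log^{-3}n)$. The counters are binomial. Consequently,
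$$
U_{\tau,1}(u)\log\tau\to-1,\qquad U_{\tau,2}(u)\log\tau\to1
$$
in probability, while (2) gives $\hat\pi h-\pi h=o_P(1/\log\tau)$. If $a_\tau/\log\tau\to\infty$ slowly enough, statement (i) of Proposition 2 holds and statement (iii) fails.

## 7 Conclusion

The central limit theorem for modular MCMC is governed by one scalar average on each compartment, determined by the finite linear system (1). Finiteness of the variances (3) is necessary and sufficient. The same averages govern every polynomial rate of convergence and every stable limit of index greater than one. Our results concern a fixed finite partition and give no finite-sample error bound. They also leave open an exact criterion for limits of index one.

## Supplementary material: proofs

### S1 Preliminaries

Assumption 2 gives $\|M_i^T(\cdot;x)-\pi_i\|_{\rm TV}\to0$ for every $x\in A_i$ (Meyn and Tweedie 2009, Theorem 13.3.3). Hence
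$$
\beta(T):=\sum_i\int\|M_i^T(\cdot;x)-\pi_i\|_{\rm TV}\,\pi_i(\mathrm dx)\longrightarrow0 .
$$
The stationary record sequences are therefore mixing, and in particular ergodic. Each chain can also be coupled with a stationary version so that their records agree after a fixed time, with probability as close to one as desired. It follows that $\hat Q\to Q$, $\hat f\to(\pi_if)_i$, $\hat p\to p$ and $\hat p^\top r\to1$ almost surely.

Changing, adding or deleting a bounded number of initial or final records changes $(\hat f,\hat Q)$ by $O_P(1/\tau)$. The error (2) is a smooth function of $(\hat f,\hat Q)$ near the limit, so it also changes by $O_P(1/\tau)$. All our normalizations are $o(\tau)$. We may therefore assume that the chains are stationary.

By irreducibility, deleting row $i$ and column $i$ from $I-Q$ leaves an invertible matrix. In particular, for some constant $C$ and with probability tending to one,
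$$
|z|\le C\,|(\hat Q-I)z|\qquad\text{for all }z\text{ with }z_L=0. \tag{S1}
$$
The definitions also give, for every $\delta\in\mathbb R^L$,
$$
U_{\tau,i}(u+\delta)=\frac1{n_i}\sum_{t<n_i}(F_i+W\nabla\delta)(Z_i^t)+\frac{f(X_i^{n_i})-f(X_i^0)}{2n_i}. \tag{S2}
$$
The last term is $O_P(1/\tau)$.

### S2 A single constrained chain

Fix $i$ and write $F=F_i$, $v=v_i$, $n=n_i$ and $\mathbb E=\mathbb E_i$.

Define the reversed record by $Z^\dagger=(Y,X,1)$ if $Y\in A_i$, and by $Z^\dagger=Z$ otherwise. Reversal interchanges $X$ and $X'$. It alters $Z$ only when $X'\ne X$, in which case $Z=(X,X',1)$. Reversibility of $M_i$ thus shows that $Z^\dagger$ and $Z$ have the same law.

For a function $B$ of the record, put $B^\dagger(Z)=B(Z^\dagger)$, and call $B$ *symmetric* if $B^\dagger=B$. The function $F$ is symmetric, since $\nabla u=0$ when $Y\in A_i$. Let $\mathcal S$ be the space of bounded real symmetric functions, and let $\Pi K=K-\mathbb E(K\mid X)$.

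**Lemma S1.** *We have*
$$
v=\sup_{K\in\mathcal S}\{2\mathbb E(FK)-\|\Pi K\|_2^2\}.
$$
*Equivalently, $\sqrt v$ is the least constant $C$ such that $|\mathbb E(FK)|\le C\|\Pi K\|_2$ on $\mathcal S$, and $v=\infty$ when no such constant exists.*

*Proof.* The quantity $\|\Pi K\|_2^2$ is the minimum of $\mathbb E\{K-\phi(X)\}^2$ over bounded $\phi$. For fixed $\phi$, write $K=\{\phi(X)+\phi(X')\}/2+B$, where $B$ ranges over $\mathcal S$. Symmetric functions are orthogonal to $\phi(X')-\phi(X)$, so
$$
2\mathbb E(FK)-\mathbb E\{K-\phi(X)\}^2
=\{2\mathbb E(FB)-\mathbb EB^2\}+\{2\pi_i(\bar F_i\phi)-\tfrac12\mathcal E_i(\phi)\}.
$$
The supremum of the first bracket is $\mathbb EF^2$, as is seen by taking truncations of $F$. The supremum of the second is $2\|\bar F_i\|_{-1,i}^2$. The equivalent statement follows by rescaling $K$. ∎

The next lemma follows the martingale method of Gordin and Lifšic (1978) and Kipnis and Varadhan (1986). See Brown, Rosenthal and Zhou (2026) for related decompositions without a second moment.

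**Lemma S2.** *If $v<\infty$, then $n^{-1/2}\sum_{t<n}F(Z^t)\Rightarrow\mathcal N(0,v)$.*

*Proof.* By Lemma S1 and the Riesz representation theorem, there is a $D$ in the $L^2$ closure of $\Pi\mathcal S$ such that
$$
\mathbb E(D\mid X)=0,\qquad \mathbb ED^2=v,\qquad \mathbb E(FK)=\mathbb E(D\,\Pi K)=\mathbb E(DK)\quad(K\in\mathcal S).
$$
The last identity gives $F=(D+D^\dagger)/2$ almost surely.

Choose $K_m\in\mathcal S$ with $\Pi K_m\to D$, and let $\phi_m(X)=\mathbb E(K_m\mid X)$. Along a subsequence,
$$
\phi_m(X')-\phi_m(X)=\Pi K_m-(\Pi K_m)^\dagger\to D-D^\dagger\quad\text{almost surely}.
$$
By telescoping, the set of pairs $(x,y)$ for which $\phi_m(y)-\phi_m(x)$ has a finite limit has probability one under the law of $(X^0,X^T)$, for every $T$. These laws converge in total variation to $\pi_i\otimes\pi_i$, so the set has full product measure. By Fubini's theorem, there is an $x_0$ such that $\phi_m-\phi_m(x_0)$ converges $\pi_i$-almost everywhere to a finite function $\psi$. Thus
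$$
F=D-\tfrac12\{\psi(X')-\psi(X)\}.
$$
The second term telescopes to $O_P(1)$. The variables $D(Z^t)$ are stationary ergodic martingale differences with variance $v$, so their normalized sums converge to $\mathcal N(0,v)$ (Billingsley 1961). ∎

**Lemma S3.** *Suppose that $v=\infty$. Let $G_\tau$ be nonrandom real functions of the record with $\mathbb E|G_\tau-F|\to0$. Then for every $R<\infty$,*
$$
\sup_c\ \mathbb P\Big\{\Big|n^{-1/2}\sum_{t<n}G_\tau(Z^t)-c\Big|\le R\Big\}\to0 .
$$

*Proof.* Fix $\lambda\ne0$. Put $\theta=\lambda/\sqrt n$ and $\omega=\exp(\mathrm i\theta G_\tau)$, and define
$$
\chi_0=1,\qquad \chi_{t+1}(x)=\mathbb E\{\omega\,\chi_t(X')\mid X=x\},\qquad m_t=\pi_i\chi_t .
$$
Then $|\chi_t|\le1$, and $m_n$ is the characteristic function of the normalized sum at $\lambda$. We show that $m_n\to0$.

*Step 1: the functions $\chi_t$ are nearly constant.* Fix $T$. For $t\le T$, we have $\pi_i|\chi_t-1|\le T|\theta|\,\mathbb E|G_\tau|$. For $t>T$,
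$$
\pi_i|\chi_t-M_i^T\chi_{t-T}|\le T|\theta|\,\mathbb E|G_\tau|,\qquad
\pi_i|M_i^T\chi_{t-T}-m_{t-T}|\le2\beta(T).
$$
A function within $L^1$ distance $\varepsilon$ of a constant is within $2\varepsilon$ of its mean. Letting $\tau\to\infty$ and then $T\to\infty$ gives
$$
\sup_t\pi_i|\chi_t-m_t|\to0. \tag{S3}
$$

*Step 2: an energy bound.* Let $\eta_t=\omega\chi_t(X')-\chi_{t+1}(X)$. Then $\mathbb E(\eta_t\mid X)=0$. Since $|\omega|=1$,
$$
\mathbb E|\eta_t|^2=\pi_i|\chi_t|^2-\pi_i|\chi_{t+1}|^2,\qquad\text{and hence}\qquad\sum_t\mathbb E|\eta_t|^2\le1. \tag{S4}
$$
In particular, $\pi_i|\chi_t|^2$ is nonincreasing in $t$. By (S3), it equals $|m_t|^2+o(1)$ uniformly in $t$. Therefore
$$
\frac1n\sum_{t<n}|m_t|^2\ge|m_n|^2-o(1). \tag{S5}
$$

*Step 3: testing against symmetric functions.* Fix $K\in\mathcal S$ and let $d_t=\mathbb E\{K\chi_t(X)\}$. By symmetry, $d_t$ also equals $\mathbb E\{K\chi_t(X')\}$. Thus
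$$
\mathbb E(K\eta_t)=\mathbb E\{K(\omega-1)\chi_t(X')\}+d_t-d_{t+1}.
$$
The bound $|\omega-e^{\mathrm i\theta F}|\le|\theta||G_\tau-F|$ and dominated convergence show that $(\omega-1)/\theta\to\mathrm iF$ in $L^1$. Since $F$ is integrable and $|\chi_t|\le1$, (S3) gives $\sup_t\mathbb E\{|F|\,|\chi_t(X')-m_t|\}\to0$. Hence, uniformly in $t$,
$$
\mathbb E(K\eta_t)=\mathrm i\theta m_t\,\mathbb E(FK)+d_t-d_{t+1}+o(|\theta|). \tag{S6}
$$
Taking $K=1$ and using $\mathbb EF=0$ shows that $m_{t+1}-m_t=o(|\theta|)$ uniformly in $t$. For general $K$, summation by parts then gives
$$
\sum_{t<n}\overline{m_t}\,(d_t-d_{t+1})=O(1)+o(n|\theta|)=o(\sqrt n).
$$
Moreover $\mathbb E(K\eta_t)=\mathbb E(\Pi K\cdot\eta_t)$. By (S4) and the Cauchy–Schwarz inequality,
$$
\sum_{t<n}|\mathbb E(K\eta_t)|\le\sqrt n\,\|\Pi K\|_2 .
$$
Multiply (S6) by $\overline{m_t}$, sum over $t<n$ and divide by $\sqrt n$. Together with (S5), this yields
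$$
|\lambda|\,|\mathbb E(FK)|\,\limsup_\tau|m_n|^2\le\|\Pi K\|_2\qquad\text{for all }K\in\mathcal S .
$$
If the upper limit were positive, Lemma S1 would give $v<\infty$. Hence $m_n\to0$ for every $\lambda\ne0$.

The inequality of Esseen (1968) states that, for any real random variable $V$ and any $R>0$,
$$
\sup_c\mathbb P(|V-c|\le R)\le C_0R\int_{|\lambda|\le1/R}|\mathbb Ee^{\mathrm i\lambda V}|\,\mathrm d\lambda ,
$$
with an absolute constant $C_0$. Dominated convergence completes the proof. ∎

### S3 Proofs for Section 3

*Proof of Proposition 1.* (a) By (S2) and Lemma S2, $\sqrt\tau\,U_{\tau,i}(u)\Rightarrow\mathcal N(0,v_i/\nu_i)$. These variables are independent. Apply (2) with $z=u$ and Slutsky's theorem.

(b) Choose $i$ with $v_i=\infty$. By consistency of $\hat\pi h$ and a subsequence argument, it suffices to consider deterministic centers $c_\tau\to\pi h$. For every $\delta\in\mathbb R^L$, (2) gives
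$$
(\hat p^\top r)(\hat\pi h-c_\tau)=\hat p^\top\{U_\tau(u+\delta)-(c_\tau-\pi h)r\}. \tag{S7}
$$
Choose $\delta=\delta_\tau$ with $i$-th coordinate zero so that all other coordinates of the vector in braces vanish. That is, solve
$$
\{(I-\hat Q)\delta_\tau\}_j=U_{\tau,j}(u)-(c_\tau-\pi h)r_j,\qquad j\ne i.
$$
Set $\delta_\tau=0$ if this system is singular. Almost surely, its matrix converges to an invertible matrix and its right side tends to zero. Hence $\delta_\tau\to0$ almost surely. The system involves only the chains $j\ne i$, so the whole sequence $(\delta_\tau)$ is independent of chain $i$.

With probability tending to one, (S7) and (S2) give
$$
\frac{\hat p^\top r}{\hat p_i}\,(\hat\pi h-c_\tau)
=\frac1{n_i}\sum_{t<n_i}(F_i+W\nabla\delta_\tau)(Z_i^t)-(c_\tau-\pi h)r_i+O_P(1/\tau).
$$
Condition on the other chains and apply Lemma S3 with $G_\tau=F_i+W\nabla\delta_\tau$. Dominated convergence removes the conditioning. Thus $\sqrt\tau$ times the absolute value of the right side tends to infinity in probability. Since $\hat p^\top r/\hat p_i\to1/p_i$, the claim follows. ∎

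*Proof of Corollary 1.* We have $\mathbb E_i(W\nabla u\mid X)=(g-f)(X)$, and $X'=X$ whenever $\nabla u\ne0$. Therefore
$$
\mathbb E_iF_i^2=\pi_if^2-\tfrac12\mathcal E_i(f)+2\pi_i\{f(g-f)\}+\mathbb E_i(W\nabla u)^2,
\qquad \bar F_i=g-\tfrac12(I-M_i)f .
$$
For square-integrable arguments, the supremum defining $\|\cdot\|_{-1,i}$ may be taken over $L^2(\pi_i)$. Replacing $\phi$ by $\phi-f/2$ gives
$$
\|\bar F_i\|_{-1,i}^2=\|g\|_{-1,i}^2-\pi_i(fg)+\tfrac14\mathcal E_i(f).
$$
Substitution in (3) proves (4) with $\|g\|_{-1,i}^2$ in place of the series.

If $\rho$ is the spectral measure of $g$ under $M_i$, then $\|g\|_{-1,i}^2=\int(1-x)^{-1}\rho(\mathrm dx)$. By aperiodicity, $\rho$ has no atom at $-1$. Monotone convergence on $[0,1]$ and dominated convergence on $(-1,0)$ identify this integral with the series. ∎

*Proof of Corollary 2.* Let $\mathcal E(\phi)=\mu\{\phi(I-M)\phi\}$. Since $\pi_ig=0$ for all $i$, we have $\mu(gu)=0$, and so $\mu(fu)=\mathcal E(u)$. Replacing $\phi$ by $\phi+u$ in the definition of $\|f\|_{-1}^2$ gives
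$$
\|f\|_{-1}^2=\|g\|_{-1}^2+\mathcal E(u).
$$
The inequality $\mathcal E\ge\sum_ip_i\mathcal E_i$ implies $\|g\|_{-1}^2\le\sum_ip_i\|g\|_{-1,i}^2$. For Algorithm 1, $\sum_ip_i\mathbb E_i(W\nabla u)^2=2\mathcal E(u)$. Multiply (4) by $p_i$ and sum over $i$. ∎

### S4 Proofs for Sections 4 and 5

The next lemma replaces one chain at a time by an independent copy, a device familiar from Efron and Stein (1981).

**Lemma S4.** *If $a_\tau\Delta_\tau=O_P(1)$, there are nonrandom vectors $z_\tau\to u$, with last coordinate zero, such that $a_\tau U_\tau(z_\tau)=O_P(1)$.*

*Proof.* When $\hat Q$ is irreducible, there is a unique vector $\hat u$ with
$$
U_\tau(\hat u)=\Delta_\tau\mathbf 1,\qquad\hat u_L=0,
$$
because $\hat p^\top(\hat f-\Delta_\tau\mathbf 1)=0$. Otherwise set $\hat u=0$. Then $\hat u\to u$ almost surely.

Take an independent copy of the whole simulation and mark its quantities with primes. Form a hybrid simulation from the original chain $i$ and the copies of all other chains, and mark its quantities with the superscript $(i)$. Each coordinate of $U_\tau(z)$, as a function of $z$, depends on only one chain. Applying (2) to the hybrid with $z=\hat u'$ therefore gives, with probability tending to one,
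$$
\Delta_\tau^{(i)}=\hat p_i^{(i)}\,U_{\tau,i}(\hat u')+(1-\hat p_i^{(i)})\,\Delta_\tau' .
$$
Both $\Delta_\tau^{(i)}$ and $\Delta_\tau'$ have the law of $\Delta_\tau$, and $\hat p_i^{(i)}\to p_i>0$. Since $i$ was arbitrary, $U_\tau(\hat u')=O_P(1/a_\tau)$. It follows that
$$
(\hat Q-I)(\hat u'-\hat u)=U_\tau(\hat u')-\Delta_\tau\mathbf 1=O_P(1/a_\tau),
$$
and (S1) gives $\hat u'-\hat u=O_P(1/a_\tau)$.

Let $z_\tau$ be a coordinatewise median of $\hat u$, so that $z_\tau\to u$. If $V,V'$ are independent with the same law and median $m$, then $\mathbb P(|V-m|\ge x)\le2\mathbb P(|V-V'|\ge x)$. Hence $\hat u-z_\tau=O_P(1/a_\tau)$, and
$$
U_\tau(z_\tau)=\Delta_\tau\mathbf 1+(\hat Q-I)(z_\tau-\hat u)=O_P(1/a_\tau). \qquad∎
$$

Fix an integer $k$, and let the superscript $[l]$ refer to the $l$-th batch, of length $n_i(\tau)$ in chain $i$. Since $n_i(k\tau)-kn_i(\tau)=O(1)$, every bounded sequence $z_\tau$ satisfies
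$$
U_{k\tau}(z_\tau)=\frac1k\sum_{l=1}^kU_\tau^{[l]}(z_\tau)+O_P(1/\tau). \tag{S8}
$$

*Proof of Proposition 2.* By (2),
$$
\hat\pi h-\pi h-\ell_\tau=\sum_i\Big(\frac{\hat p_i}{\hat p^\top r}-p_i\Big)U_{\tau,i}(u).
$$
Thus (iii) implies (i), (ii) and the final assertion.

Assume (i), and take $z_\tau$ from Lemma S4. Stationarity and (S8) give $U_{2\tau}(z_\tau)=O_P(1/a_\tau)$. Also $U_{2\tau}(z_{2\tau})=O_P(1/a_{2\tau})=O_P(1/a_\tau)$. Subtract and apply (S1). Since the vectors $z_\tau$ are nonrandom, we obtain
$$
|z_{2\tau}-z_\tau|\le C'/a_\tau
$$
for all large $\tau$. The growth condition and the convergence $z_\tau\to u$ now give
$$
|z_\tau-u|\le\sum_{j\ge0}\frac{C'}{a_{2^j\tau}}=O(1/a_\tau).
$$
Therefore $U_\tau(u)=U_\tau(z_\tau)+O(1/a_\tau)$, which proves (iii).

Finally, assume (ii). Replacing chain $i$ by an independent copy and subtracting the two values of $\ell_\tau$ gives $U_{\tau,i}(u)-U'_{\tau,i}(u)=O_P(1/a_\tau)$. Thus $U_{\tau,i}(u)=b_\tau+O_P(1/a_\tau)$, where the median $b_\tau$ tends to zero. Equation (S8) gives $b_{2\tau}-b_\tau=O(1/a_\tau)$. The same dyadic summation yields $b_\tau=O(1/a_\tau)$, which proves (iii). ∎

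*Proof of Proposition 3.* (a) By (2), $a_\tau\Delta_\tau\Rightarrow\xi$. Take $z_\tau$ from Lemma S4 and fix $k$. Every term of (S8) is $O_P(1/a_\tau)$. The estimated stationary vectors of the batches and of the whole run all tend to $p$. Multiplying (S8) by $p^\top$ and using (2) gives
$$
\Delta_{k\tau}=\frac1k\sum_{l=1}^k\Delta_\tau^{[l]}+o_P(1/a_\tau). \tag{S9}
$$
Deleting the first $T$ records of every batch changes each $a_\tau\Delta_\tau^{[l]}$ by $o_P(1)$. The joint law of the shortened batches is within $k\beta(T)$, in total variation, of the product of its marginals. Letting $\tau\to\infty$ and then $T\to\infty$ shows that
$$
(a_\tau\Delta_\tau^{[l]})_{l\in1:k}\Rightarrow(\xi_1,\dots,\xi_k), \tag{S10}
$$
where the $\xi_l$ are independent copies of $\xi$.

Hence $a_\tau\Delta_{k\tau}\Rightarrow(\xi_1+\dots+\xi_k)/k$, whereas $a_{k\tau}\Delta_{k\tau}\Rightarrow\xi$. Both limits are nondegenerate. By the convergence of types theorem, $a_{k\tau}/a_\tau$ tends to some $\gamma_k\in(0,\infty)$, and $\xi_1+\dots+\xi_k$ has the law of $(k/\gamma_k)\xi$. This holds for every $k$, so $\xi$ is strictly stable and $k/\gamma_k=k^{1/\alpha}$ for some $\alpha\in(0,2]$ (Feller 1971, Sections VI.1 and VIII.2).

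Since $\Delta_\tau\to0$ and $\xi$ is nonconstant, $a_\tau\to\infty$. This excludes $\gamma_2<1$, and so $\alpha\ge1$.

(b) If $a_\tau(\hat\pi h-\pi h)\Rightarrow\xi$, part (a) gives $a_{2\tau}/a_\tau\to2^{1-1/\alpha}>1$. If $a_\tau\ell_\tau\Rightarrow\xi$, the same argument gives the same ratio, because the analogue of (S9) for $\ell_\tau$ is immediate from (S8). In either case Proposition 2 applies, and the two normalized statistics differ by $o_P(1)$. ∎

*Proof of Proposition 4.* (a) By (2), (S9) and (S10), the variables $a_\tau(H_l-\pi h)$ converge jointly to independent standard normals, and $a_\tau(H-k^{-1}\sum_lH_l)\to0$ in probability. The continuous mapping theorem gives the result.

(b) Under the coupling of Section S1, the initial states affect only the first batch, with probability arbitrarily close to one. This changes the empirical distribution function by at most $1/k$, so we may again assume stationarity.

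Let $\Psi_\tau$ be the distribution function of $\sqrt\tau(H_1-\pi h)$, and let $\hat\Psi_\tau$ be its empirical version over the $k$ batches. Nonadjacent batches are separated by at least $\min_in_i$ steps. Hence, for any nonrandom $x_\tau$,
$$
\mathbb E\{\hat\Psi_\tau(x_\tau)-\Psi_\tau(x_\tau)\}^2\le\frac3k+\beta(\min_in_i)\to0 .
$$
If $\sigma_h<\infty$, Proposition 1(a) then shows that the empirical quartiles converge to $\pm\sigma_h\Phi^{-1}(3/4)$.

If $\sigma_h=\infty$, let $x_\tau$ be a median of $\Psi_\tau$. Proposition 1(b) gives $\Psi_\tau(x_\tau\pm R)\to1/2$ for every $R>0$. The interquartile range of $\hat\Psi_\tau$ is therefore at least $2R$ with probability tending to one. ∎
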